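# A Minimax Sieve Estimator for Entropic Optimal Transport with Rough Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its marginals are known, the value of an entropic optimal transport problem can be estimated from draws of the Gibbs reference measure by optimizing the dual over a sieve. A sieve exploits regularity of the dual potentials, not of the cost. I determine how accurate any estimator can be on that basis. Let the marginals have dimensions $d_x\ge d_y$, let the potentials be $s$-Hölder, and let the cost be merely continuous. The minimax error from $N$ draws is of order $N^{-1/2}$ if $4s>d_x$, and of order $N^{-4s/(4s+d_x)}$ if $d_y<4s<d_x$. If $4s<d_y$, it equals
$$N^{-\frac{4s}{d_x+d_y}}\exp\Big\{-\frac{2+o(1)}{d_x+d_y}\sqrt{s(d_y-4s)\log N\log\log N}\Big\}.$$
The estimator uses a Krylov sieve whose elements are unknown but whose Gram matrix can be estimated. The lower bound hides a tridiagonal linear system at successively finer scales.

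## 1 Introduction

Let $P_X$ and $P_Y$ be probability measures on $\mathcal X=[0,1]^{d_x}$ and $\mathcal Y=[0,1]^{d_y}$, labelled so that $d_x\ge d_y$. Write $\Pi(P_X,P_Y)$ for their couplings and $H$ for relative entropy. For a continuous cost $c\geq0$ and $\gamma>0$, the entropic optimal transport (EOT) value is
$$\inf_{P\in\Pi(P_X,P_Y)}\int c\,dP+\gamma^{-1}H(P\mid P_X\otimes P_Y).\tag{1.1}$$
Let the reference probability $R$ have density $r=e^{-\gamma c}/a_\gamma$ with respect to $P_X\otimes P_Y$, where $a_\gamma$ is the normalizing constant. Then (1.1) equals $\gamma^{-1}(\Psi(R)-\log a_\gamma)$, where
$$\Psi(R)=\min\{H(P\mid R):P\in\Pi(P_X,P_Y)\}.$$
The minimizer $P_\gamma$ is the unique coupling of the form $e^{\varphi\oplus\psi}R$, with $(\varphi\oplus\psi)(x,y)=\varphi(x)+\psi(y)$ (Nutz, 2022, Theorem 2.1). The functions $\varphi,\psi$ are the Schrödinger potentials, and $\Psi(R)=\int\varphi\,dP_X+\int\psi\,dP_Y$.

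Statistical work on EOT usually takes the cost as known and samples the marginals. Tabri (2025) reverses these roles. His estimator uses the marginals exactly, draws a sample from $R$, and optimizes the sample dual over a sieve. The attraction is that the sieve has to approximate only the two potentials, however irregular the cost may be.

This raises a question that, as far as I know, has not been posed. *If the potentials are regular and the cost is not, how well can the EOT value be estimated from draws of $R$?* I answer it in the following model, with $s,L>0$ and $B>1$ fixed.

**Assumption 1.** (i) $P_X$ and $P_Y$ are known and have Lebesgue densities bounded away from zero and infinity. (ii) $r$ is continuous and $B^{-1}\le r\le B$. (iii) The potentials can be chosen with $\|\varphi\|_{C^s},\|\psi\|_{C^s}\le L$.

Here $C^s$ is the Hölder space, read as $C^{s-1,1}$ for integer $s$. Let $\mathcal R$ be the set of such $R$. For suitable $L$ and $B$, it covers any given $s$-Hölder cost. It also covers $c_1\oplus c_2-\gamma^{-1}\log q$, where $c_1,c_2\in C^s$ and $q$ is any positive continuous density of a coupling. The object of study is
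$$\mathfrak R_N=\inf_{\hat\Psi}\sup_{R\in\mathcal R}E\big|\hat\Psi-\Psi(R)\big|,$$
where $\hat\Psi$ is a function of $N$ independent draws $(X_j,Y_j)$ from $R$. Thus the cost is seen only through the draws. Revealing $a_\gamma$ does not help, because every $R\in\mathcal R$ comes from a cost with $a_\gamma=1/B$.

The estimator is built in three steps:

(a) expand the dual around preliminary potentials, which leaves a quadratic program with an unknown Hilbert–Schmidt operator;

(b) restrict that program to a sieve generated by the operator itself on successively finer meshes;

(c) estimate the coefficients of the restricted program without bias, using paths of observations.

### 1.1 Summary of Contributions

1. I find the minimax exponent for every $s$, $d_x$ and $d_y$:
$$\lim_{N\to\infty}\frac{-\log\mathfrak R_N}{\log N}=\frac{4s}{\max(d_x,4s)+\max(d_y,4s)}.\tag{1.2}$$
At low smoothness, it is governed by the *average* of the two dimensions.

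2. For $4s<d_y$, I show that the risk has a further factor $\exp\{-\Theta(\sqrt{\log N\log\log N})\}$, and I find the exact constant in its exponent.

3. For $4s>d_x$, I obtain root-$N$ asymptotic normality with no modulus of continuity for the cost.

### 1.2 Organization of the paper

Section 2 expands the dual and constructs the sieve. Section 3 defines the estimator and states Theorem 1. Section 4 interprets the theorem and compares it with earlier work. Appendix A proves the results, using the lemmas in Appendices B and C.

Throughout, $\bar d=(d_x+d_y)/2$, $\ell=\log N$, and $N$ is large. The positive constants $C$ (large) and $\kappa$ (small) may change between occurrences. They and all order symbols are uniform over $\mathcal R$.

## 2 Expansion of the Dual Problem and Approximation

The dual objective is
$$D(f,g)=\int f\,dP_X+\int g\,dP_Y+1-\int e^{f\oplus g}\,dR.$$
With $\Delta=f\oplus g-\varphi\oplus\psi$, it satisfies
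$$\Psi(R)-D(f,g)=\int(e^\Delta-1-\Delta)\,dP_\gamma.\tag{2.1}$$

Fix bounded preliminary potentials $(f,g)$ and put $W=e^{f\oplus g}$. Let $\mathbb H$ be the Hilbert space of pairs $z=(z^x,z^y)\in L_2(P_X)\oplus L_2(P_Y)$ with $\int z^y\,dP_Y=0$. Define $b\in\mathbb H$ and a self-adjoint operator $K$ by
$$\langle b,z\rangle=\int z^x\,dP_X-\int(z^x\oplus z^y)W\,dR,\qquad \langle z,K\tilde z\rangle=\int(z^x\tilde z^y+\tilde z^xz^y)W\,dR.\tag{2.2}$$
Note that $K$ exchanges the two components. Set
$$\Gamma(z)=\langle b,z\rangle-\tfrac12\langle z,(1+K)z\rangle.$$
Finally, define $w=(u,v)\in\mathbb H$ by $1+u=e^{\varphi-f+t}$ and $1+v=e^{\psi-g-t}$, where the constant $t$ centers $v$.

**Proposition 2.1.** *Suppose that Assumption 1(ii) holds and $\|f\oplus g-\varphi\oplus\psi\|_\infty\le\delta$, with $\delta$ sufficiently small.*

1. *$\|K\|\le1-\kappa$, $\|K\|_{\rm HS}\le C$, and $\|Kz\|_\infty\le C\|z\|$. Hence $\Gamma$ attains its maximum $\Gamma^*$ at $w^*=(1+K)^{-1}b$.*
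2. *$\|w\|_\infty+\|b\|_\infty\le C\delta$ and $\|b-(1+K)w\|_\infty+\|w^*-w\|\le C\delta^2$.*
3. *$\Psi(R)=D(f,g)+\Gamma^*+\frac13\big(\int u^3dP_X+\int v^3dP_Y\big)+O(\delta^4)$.*

*Proof.* See Appendix A.1. ∎

The difficult term is $\Gamma^*$, since $K$ is as rough as the cost.

For $h\in(0,1]$, let $Q_h$ be the orthogonal projection, in $L_2(P_X)$ or $L_2(P_Y)$, onto piecewise polynomials of degree less than $s$ on the dyadic cubes with side in $(h/2,h]$. The ranges are nested, and $Q_h$ acts on $\mathbb H$ componentwise. In dimension $d$, Assumption 1(i) gives the standard bounds
$$\|Q_h\chi\|_\infty\le C\|\chi\|_\infty,\qquad\|\chi-Q_h\chi\|_\infty\le Ch^s\|\chi\|_{C^s},\qquad \|Q_h(x,\cdot)\|_2^2\le Ch^{-d},$$
where $Q_h(\cdot,\cdot)$ is the projection kernel. The rank is at most $Ch^{-d}$.

Fix a final mesh $h<1$ and a large integer $p$. Put
$$\tau=\tfrac12\log p-\log\log p,\qquad\theta=e^{-p\tau},\qquad h_j=h\,\theta^{(j-J)/s},$$
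where $J$ is the least integer with $\theta^J\le h^s$. Let $M=Jp+1$, and let $Q_{(i)}=Q_{h_j}$ for $(j-1)p<i\le jp$. For each nonempty $I=\{i_1<\dots<i_k\}\subset\{1,\dots,M-1\}$, define
$$z_I=Q_hKQ_{(i_k)}K\cdots KQ_{(i_1)}b.$$
The sieve consists of the vectors
$$z(\xi)=Q_hb+\sum_I\xi_Iz_I,\qquad\xi\in\Xi=\{\xi:|\xi|_2\le(\log p)^M\}.$$

**Proposition 2.2.** *In the setting of Proposition 2.1, suppose that $R\in\mathcal R$ and $\|f\|_{C^s},\|g\|_{C^s}\le3L$. For all sufficiently large $p$ and all $h<1$, some $\xi\in\Xi$ satisfies $\|z(\xi)-w^*\|\le C(h^s+\delta^2)$.*

*Proof.* See Appendix A.2. ∎

On this sieve,
$$\Gamma(z(\xi))=\tfrac12\alpha-\tfrac12\beta_0-\beta^\top\xi-\tfrac12\xi^\top G\xi,\tag{2.3}$$
where
$$\alpha=\|Q_hb\|^2,\quad\beta_0=\langle Q_hb,KQ_hb\rangle,\quad\beta_I=\langle Q_hb,Kz_I\rangle,\quad G_{II'}=\langle z_I,(1+K)z_{I'}\rangle.$$
Each of $\beta_0,\beta_I,G_{II'}$ is a sum of at most two *path forms*
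$$T=\langle b,Q_{\eta_1}KQ_{\eta_2}\cdots KQ_{\eta_k}b\rangle,\tag{2.4}$$
with $2\le k\le2M$. Their meshes $\eta_i$ first decrease and then increase, weakly. Each of the $M$ factors $Q_{(1)},\dots,Q_{(M-1)},Q_h$ is used at most twice.

## 3 Sieve M-Estimation

Set
$$n=\lfloor N/\ell^4\rfloor,\qquad\delta=(\ell/n)^{s/(2s+d_x)},\qquad p=\lceil\sqrt\ell/\log\ell\rceil,$$
and divide the sample into batches of $n$ draws. Two batches give $(f,g)$ with accuracy $C\delta$ (Lemma B.1) and are then discarded. For fixed $\epsilon\in(0,1)$, take
$$h=\begin{cases}N^{-2/(4s+d_x)},&4s>d_y,\\[2pt] n^{-1/\bar d}e^{-\Lambda}\ \text{ with }\ \Lambda=\dfrac{1-\epsilon}{2\bar d}\sqrt{(d_y-4s)\,\ell\log\ell/s},&4s<d_y.\end{cases}\tag{3.1}$$
Since $\tau\sim\frac14\log\ell$, any mesh $h\ge N^{-C}$ gives
$$M=O(\ell/\log\ell),\qquad(C\log p)^M=N^{o(1)}.\tag{3.2}$$

Replacing $R$ in (2.2) by the empirical measure of a batch gives unbiased estimates of $b$ and $K$ on the range of $Q_h$. Using a different batch for each of the $k+1$ unknown factors in (2.4) gives an unbiased estimate $\hat T$. This defines $\hat\beta_0$, $\hat\beta$ and an estimate of $G$. Let $\hat G$ be the positive semidefinite matrix nearest to that estimate in Frobenius norm.

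Define $\hat\alpha$ in the same way, but with the two halves of the remaining sample as batches. Put
$$\hat\Gamma=\tfrac12\hat\alpha-\tfrac12\hat\beta_0-\min_{\xi\in\Xi}\big\{\hat\beta^\top\xi+\tfrac12\xi^\top\hat G\xi\big\}.\tag{3.3}$$
This is a convex program in $N^{o(1)}$ variables. Denote its minimum-norm solution by $\hat\xi$.

Let $\hat D$ be the sample analogue of $D(f,g)$ on all remaining draws. If $4s<d_x$, let $\hat S$ be the estimate of $\int u^3dP_X+\int v^3dP_Y$ from Lemma B.5. Otherwise let $\hat S=0$. The estimator $\hat\Psi$ is $\hat D+\hat\Gamma+\hat S/3$, truncated at $\pm(2L+e^{2L})$.

**Theorem 1.** *Under Assumption 1, the minimax risk is as follows.*

1. *If $4s>d_x$, then $\mathfrak R_N\asymp N^{-1/2}$. Moreover,*
$$\sup_{R\in\mathcal R}E\Big|\hat\Psi-\Psi(R)+\frac1N\sum_{j=1}^N\big(e^{\varphi(X_j)+\psi(Y_j)}-1\big)\Big|=o(N^{-1/2}).$$
*Hence $\sqrt N(\hat\Psi-\Psi(R))$ is asymptotically centered normal with variance $\chi^2(P_\gamma\mid R)$.*

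2. *If $d_y<4s<d_x$, then $\mathfrak R_N\asymp N^{-4s/(4s+d_x)}$.*

3. *If $4s<d_y$, then*
$$\mathfrak R_N=N^{-2s/\bar d}\exp\Big\{-\frac{1+o(1)}{\bar d}\sqrt{s(d_y-4s)\log N\log\log N}\Big\}.$$

*The estimator $\hat\Psi$ attains these rates, with $\epsilon\downarrow0$ sufficiently slowly in Part 3.*

*Proof.* See Appendix A.3. ∎

Hölder balls are nested up to a change of radius, so (1.2) also follows in the boundary cases $4s\in\{d_x,d_y\}$.

## 4 Discussion

### 4.1 Other Approaches

The closest work is Tabri (2025), from which I take the sampling scheme and the use of a sieve for the dual. Part 2 of his Theorem 1 states a bound which, after tuning, has order $\sqrt{\log N/N}$ uniformly over continuous costs of a given supremum norm. That bound does not hold as stated, and I use none of his results.

To see this, take uniform marginals on $[0,1]$ and $c_k(x,y)=\sin^2(k\pi x)$. Then $\Psi$ is the same positive number for every $k$. As $k\to\infty$, the probabilities of the cells of a fixed sieve tend to those for $c\equiv1$, where $\Psi=0$. His estimator sees the draws only through these cells, so it is not uniformly consistent. The step that fails is his Proposition 2.2: it would bound the total variation of the potential by $\gamma$, whereas here it is $2k\gamma$. Some condition such as Assumption 1(iii) is therefore needed.

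When the marginals are sampled and the cost is known, the rate at fixed $\gamma$ is parametric (Rigollet and Stromme, 2025). Its dependence on $\gamma$ adapts to the simpler marginal (Groppe and Hundrieser, 2024), and Leung, Okada and Wong (2026) give minimax rates jointly in $N$ and $\gamma$. Estimation with known marginals is studied by Bickel, Ritov and Wellner (1991) and by Liu, Mehta, Pal and Harchaoui (2024), chiefly when the sampled law already has those marginals, so that $\Psi=0$. Franguridi et al. (2025) estimate the same information projection with parametric input distributions.

### 4.2 Parts 1 and 2 of Theorem 1

These are the classical rates for integral functionals of a smooth $d_x$-dimensional density (Bickel and Ritov, 1988; Birgé and Massart, 1995). The theorem shows that they survive although neither $r$ nor its marginals need be smooth. The cubic correction follows an idea of Kerkyacharian and Picard (1996).

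The path statistics are relatives of the higher-order influence functions of Robins et al. (2008) and Liu, Mukherjee, Newey and Robins (2017). Kong and Valiant (2018) combine similar statistics with polynomial approximation of a matrix inverse.

### 4.3 Part 3 of Theorem 1

Regard each draw as an edge between a cell of $\mathcal X$ and a cell of $\mathcal Y$. Long paths in this random graph become rare when $h^{-d_x}h^{-d_y}$ exceeds $N^2$. This happens at mesh $N^{-1/\bar d}$, which explains the average dimension.

Short paths remain available somewhat beyond that mesh. Because $K$ is Hilbert–Schmidt, $p$ well-chosen iterations reduce the error in $w^*$ by about $p^{-p/2}$. This superlinear gain produces the $\log\log N$.

Superlinear convergence of this kind is known for conjugate gradients (Winther, 1980), and refining the mesh during the iteration is the cascadic principle (Bornemann and Deuflhard, 1996). The lower bound adapts the tridiagonal hard instance of convex optimization (Nesterov, 2004). Its path count is a form of information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020).

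For variance estimation under rough design, Aronow and Lopatto (2026) also find that the classical rate fails. They determine the risk in that different problem up to a factor $e^{C\sqrt{\log N}}$.

### 4.4 Open Directions

The regularization is fixed here, and I have not tracked the dependence of the constants on $B$ and $L$. At the two boundaries, only the exponent is determined. The preliminary step searches a net, and the asymptotics of Part 3 are slow, so a practical estimator would require further work.

## A Proofs of Results

### A.1 Proposition 2.1

**Part 1.** The marginal constraints are
$$e^{-\varphi}=\int e^\psi r\,dP_Y,\qquad e^{-\psi}=\int e^\varphi r\,dP_X.\tag{A.1}$$
Normalizing $\int e^\psi dP_Y=1$ shows that $q=e^{\varphi\oplus\psi}r$ lies in $[B^{-4},B^4]$. Both marginals of the nonnegative kernel $q-B^{-4}$ equal $1-B^{-4}$. Since $z^y$ is centered, Cauchy–Schwarz gives
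$$\Big|\int z^xz^yq\,d(P_X\otimes P_Y)\Big|\le(1-B^{-4})\|z^x\|_2\|z^y\|_2.$$
As $Wr=q+O(\delta)$ uniformly, $\|K\|\le1-\kappa$. The other two bounds hold because $Wr$ is bounded.

**Part 2.** The oscillation of $\psi-g$ is at most $2\delta$. Hence $|\psi-g-t|\le2\delta$ and $|\varphi-f+t|\le3\delta$, so $\|w\|_\infty\le C\delta$. By (A.1),
$$(b-Kw)^x=1-\frac1{1+u},\qquad(b-Kw)^y=\int\frac{dP_Y}{1+v}-\frac1{1+v}.\tag{A.2}$$
Thus $b-Kw=w+O(\delta^2)$ uniformly. Part 1 gives the remaining claims.

**Part 3.** Since $(1+u)(1+v)W=e^{\varphi\oplus\psi}$,
$$\Psi(R)=D(f,g)+\int\log(1+u)\,dP_X+\int\log(1+v)\,dP_Y-\int(u+v+uv)W\,dR.$$
Expanding the logarithms gives the claim with $\Gamma(w)$ in place of $\Gamma^*$. Finally,
$$\Gamma^*-\Gamma(z)=\tfrac12\langle z-w^*,(1+K)(z-w^*)\rangle\asymp\|z-w^*\|^2,\tag{A.3}$$
which is $O(\delta^4)$ at $z=w$. ∎

### A.2 Proposition 2.2

Both $u$ and $v$ have $C^s$ norm at most $C$. Fix $j$ and write $Q=Q_{h_j}$ and $K_j=QKQ$. Let $w_j$ solve $(1+K_j)w_j=Qb$. Then $(1+K_j)(w_j-Qw^*)=QK(w^*-Qw^*)$, so
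$$\|w_j-w^*\|\le C\|w^*-Qw^*\|\le C(h_j^s+\delta^2).$$

List the eigenvalues of $K_j$ with multiplicity so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Then $|\lambda_l|\le C/\sqrt l$ and $1+\lambda_l\ge\kappa$. The polynomial $\prod_{l\le p}(\lambda_l-x)$ vanishes at the first $p$ eigenvalues. At every other eigenvalue, its modulus is at most $\prod_{l\le p}2|\lambda_l|$. Therefore, for large $p$,
$$\Big\|\prod_{l=1}^p\frac{\lambda_l-K_j}{1+\lambda_l}\Big\|\le\frac{C^p}{\sqrt{p!}}\le\frac\theta2.$$

Start from $z_{(0)}=0$. At step $i=(j-1)p+l$, with $1\le l\le p$, use the eigenvalue $\lambda_l$ of $K_j$ to set
$$z_{(i)}=\frac{\lambda_lz_{(i-1)}+Q_{(i)}(b-Kz_{(i-1)})}{1+\lambda_l}.$$
By nestedness, $z_{(i-1)}$ lies in the range of $Q_{h_j}$. The step therefore multiplies $z_{(i-1)}-w_j$ by $(\lambda_l-K_j)/(1+\lambda_l)$. Consequently,
$$\|z_{(jp)}-w^*\|\le\tfrac\theta2\|z_{((j-1)p)}-w^*\|+C(h_j^s+\delta^2).$$
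Since $h_j^s=\theta h_{j-1}^s$ and $h_0\ge1$, induction gives $\|z_{(M-1)}-w^*\|\le C(h^s+\delta^2)$. The same bound holds for
$$z=Q_h(b-Kz_{(M-1)})=Q_hw^*+Q_hK(w^*-z_{(M-1)}).$$
Unrolling the recursion shows that $z=z(\xi)$ with $|\xi|_1\le C^M\le(\log p)^M$. ∎

### A.3 Proof of Theorem 1

**Upper bounds.** Because of the truncation, the exceptional events in Lemmas B.1 and B.5 contribute $O(1/N)$. Condition on $(f,g)$ as in Lemma B.1, and apply Proposition 2.1(3). The error of $\hat D$ is $O(N^{-1/2})$ in mean.

Suppose that $4s>d_y$. Then $2/(4s+d_x)<1/\bar d$, $N^{-2}h^{-d_x}=h^{4s}$, and $\delta^4=o(h^{2s})$. Lemmas B.2(i), B.2(iii) and B.3 give
$$E|\hat\Gamma-\Gamma^*|\le CN^{-4s/(4s+d_x)}+o(N^{-1/2}).$$
Together with Lemma B.5, this proves the upper bound in Part 2.

If $4s>d_x$, then both this bound and $\delta^3$ are $o(N^{-1/2})$. The error $\hat D-D(f,g)$ differs from $-N^{-1}\sum_j(e^{\varphi(X_j)+\psi(Y_j)}-1)$ by $O(\delta N^{-1/2}+\sqrt n/N)$ in mean. The sum of $\Psi(R)$ and the latter average lies inside the truncation interval. This proves the expansion in Part 1.

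Suppose that $4s<d_y$. Then $N^{-1/2}$, $\delta^4$ and the errors in Lemmas B.2(ii), B.2(iii) and B.5 are all at most $N^{-2s/\bar d-\kappa}$. By Lemma B.3, the risk is at most
$$Ch^{2s}\le\ell^CN^{-2s/\bar d}\exp\Big\{-\frac{1-\epsilon}{\bar d}\sqrt{s(d_y-4s)\ell\log\ell}\Big\}.$$
Since $\epsilon$ is arbitrary, this is the upper bound in Part 3.

**Lower bound, Part 1.** Let $r=1+t\phi(x)$, with $\phi\ne0$ smooth and centered. For small $t$, this belongs to $\mathcal R$, with $\varphi=-\log r$ and $\psi=0$. The value $\Psi=-\int\log(1+t\phi)\,dP_X$ has positive derivative at a fixed small $t_0>0$. Apply Le Cam's two-point method to $t_0$ and $t_0+\kappa N^{-1/2}$.

For the other parts, use the family in Appendix C. Suppose that its members lie in $\mathcal R$, that $a^3=o(\Gamma_1)$, and that $\mathrm{Hel}^2\le1/4$. By Lemma C.1, the sign of $\hat\Psi-\Gamma_0$ recovers $\omega$ whenever $|\hat\Psi-\Psi|<\Gamma_1/2$. The two mixtures are within $1/2$ in total variation, so every test errs with average probability at least $1/4$. Hence $\mathfrak R_N\ge\Gamma_1/8$.

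**Lower bound, Part 2.** Take $m=1$, $h_1\asymp N^{-2/(4s+d_x)}$ and $a=\kappa_0h_1^s$. For a small constant $\kappa_0$, condition (C.2) holds and $\Gamma_1\asymp a^2$. Also $\mathrm{Hel}^2\le Ca^4N^2h_1^{d_x}\le C\kappa_0^4$. This gives the claim.

**Lower bound, Part 3.** Let $k$ be the least positive integer such that, with $m=2k+1$,
$$(\bar dk^2-d_xk)\log m\ge2s(d_y-4s)\ell/\bar d.$$
Then $\log m\sim\frac12\log\ell$ and
$$k\log m\sim\bar d^{-1}\sqrt{s(d_y-4s)\ell\log\ell}.\tag{A.4}$$
With $t_i=\min(i-1,m-i)$, let $h_i$ be the largest power of $1/2$ not exceeding $N^{-1/\bar d}m^{-1-t_i/(2s)}$. Take $a=N^{-s/\bar d}m^{-2s-2}$. The sum in (C.2) is at most $C/m+N^{-s/\bar d+o(1)}$, so the family lies in $\mathcal R$.

A walk in Lemma C.2 alternates between the two spaces, starting and ending in $\mathcal X$. Hence $\sum_ld(i_l)=(j-1)\bar d+d_x$. It visits every layer at least once, and there are at most $2^j$ walks with $j$ terms.

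Also $\sum_it_i=k^2$ and $|\sum_i(-1)^it_i|\le2k$, so $\sum_id(i)t_i\ge\bar dk^2-d_xk$. Therefore
$$\mathrm{Hel}^2\le128\,a^4N^{d_y/\bar d}\,m^{-(\bar dk^2-d_xk)/(2s)}\sum_{j\ge1}(2C/m)^j\longrightarrow0.$$
Finally, Lemma C.1 gives $\Gamma_1\ge N^{-2s/\bar d}\exp\{-(1+o(1))k\log m\}$. In particular $a^3=o(\Gamma_1)$, and (A.4) completes the proof. ∎

## B Technical Lemmas for the Upper Bounds

**Lemma B.1.** *Two batches yield $(f,g)$ with $C^s$ norms at most $3L$ such that $\|f\oplus g-\varphi\oplus\psi\|_\infty\le C\delta$ with probability at least $1-C/N$.*

*Proof.* A $C^s$ ball on $[0,1]^d$ has a uniform $\delta$-net of log-cardinality $O(\delta^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Note that $n\delta^2=\ell\delta^{-d_x/s}$.

Let $(f_0,g_0)$ maximize the sample dual from the first batch over such nets of the radius-$L$ balls. By Bernstein's inequality and a union bound, with probability at least $1-1/N$, the sampling error in the difference (2.1) is at most $C(\delta\|\Delta\|_2+\delta^2)$ for every pair in the nets. That difference is comparable to $\|\Delta\|_2^2$, so the maximizer has $\|\Delta\|_2\le C\delta$. With $t=\int(g_0-\psi)\,dP_Y\in[-2L,2L]$, orthogonality gives
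$$\|f_0-\varphi+t\|_2+\|g_0-\psi-t\|_2\le C\delta.$$

By (A.1), the function $F=\int e^{g_0}r\,dP_Y$ is uniformly within $C\delta$ of $e^{t-\varphi}$. From the second batch, form
$$\hat F(x)=n^{-1}\sum_jQ_\eta(x,X_j)e^{g_0(Y_j)},\qquad\eta=\delta^{1/s}.$$
Bernstein's inequality for the polynomial coefficients on each cube gives $\|\hat F-Q_\eta F\|_\infty\le C(\ell\eta^{-d_x}/n)^{1/2}=C\delta$, with probability at least $1-1/N$. Thus $\|\hat F-e^{t-\varphi}\|_\infty\le C\delta$.

Choose $f$ in a $\delta$-net of the radius-$3L$ ball to minimize $\|e^{-f}-\hat F\|_\infty$. Then $\|f-\varphi+t\|_\infty\le C\delta$. The symmetric construction gives $\|g-\psi-t\|_\infty\le C\delta$. ∎

The rest of this appendix is conditional on such a pair $(f,g)$. Put $V_h=N^{-1}+N^{-2}h^{-d_x}$.

**Lemma B.2.** *Let $T$ have the form (2.4), with $1\le k\le2M$.*

(i) *Suppose that all $\eta_i\ge h=N^{-\nu}$, for a fixed $\nu\in(0,1/\bar d)$. If $k\ge2$, then $\operatorname{Var}\hat T\le N^{-\kappa}V_h$. If the left factor $b$ is replaced by a known vector $z$, then $\operatorname{Var}\hat T\le N^{o(1)}V_h\|z\|^2$ for all $k\ge1$.*

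(ii) *If $4s<d_y$, $h$ is given by (3.1), and $T$ occurs in $\beta_0$, $\beta$ or $G$, then $\operatorname{Var}\hat T\le N^{-4s/\bar d-\kappa}$.*

(iii) *$\operatorname{Var}\hat\alpha\le C(\delta^2N^{-1}+N^{-2}h^{-d_x})$.*

*Proof.* Since $K$ exchanges components, $T$ splits into two terms in which the positions $1,\dots,k$ alternate between $\mathcal X$ and $\mathcal Y$. It suffices to treat one term. Let $d(i)\in\{d_x,d_y\}$ be the dimension at position $i$, and let $H_i$ be the corresponding component of the range of $Q_{\eta_i}$.

The term is a contraction of factors $F_0\in H_1$, $F_i\in H_i\otimes H_{i+1}$ for $0<i<k$, and $F_k\in H_k$. Their estimation errors $\Delta_i$ are independent and centered. Each has covariance operator at most $C/n$, because tensor norms are $L_2(P_X\otimes P_Y)$ norms and $W^2r\le C$.

Expand the error as a sum of orthogonal terms $\langle\bigotimes_{i\in S}\Delta_i,\Theta_S\rangle$, over nonempty $S\subset\{0,\dots,k\}$. By independence, each has second moment at most $(C/n)^{|S|}\|\Theta_S\|^2$. Call a maximal interval in $S$ a *run*. The deterministic tensor $\Theta_S$ is the tensor product of:

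- the identity of $H_i$, with squared norm $\dim H_i$, whenever $i-1,i\in S$;
- an operator containing at least one $K$, with Hilbert–Schmidt norm at most $C$, for each gap between runs;
- a vector of norm at most $\|b\|$ for each of $0,k$ that is not in $S$.

Let $e(S)$ count these missing ends. The variance is then at most
$$C^k\sum_S\|b\|^{2e(S)}\prod_{\text{runs }\rho\text{ of }S}V(\rho),\qquad V(\rho)=\frac1n\prod_{i:\ i-1,i\in\rho}\frac{\eta_i^{-d(i)}}n.\tag{B.1}$$
By (3.2), $C^k$ and the number of sets $S$ are $N^{o(1)}$. Taking $k=1$ and batches of size comparable to $N$ proves (iii).

For (i), two adjacent positions contribute at most $h^{-2\bar d}/n^2\le N^{-\kappa}$ to $V(\rho)$. Pairing positions gives $V(\rho)\le N^{o(1)}V_h\le N^{-\kappa}$. This proves the claim with a known left factor, for which $0\notin S$.

If $k\ge2$, every $S$ has two runs, or misses an end, or is the whole set and so contains a pair of adjacent positions. Each case supplies a further factor $N^{-\kappa}$, which proves the other claim.

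For (ii), put $x_i=\max\{0,\log(n^{-1/\bar d}/\eta_i)\}\le\Lambda$. Any $j$ consecutive positions satisfy $\sum d(i)\le(j-1)\bar d+d_x$. Hence
$$V(\rho)\le n^{-d_y/\bar d}\exp\Big\{\sum_{i=1}^kd(i)x_i\Big\}.$$
The sequence $x_i$ is unimodal, so $|\sum(-1)^ix_i|\le2\Lambda$ and $\sum d(i)x_i\le\bar d\sum x_i+d_x\Lambda$. Each projection factor is used at most twice, so
$$\sum_ix_i\le2\Lambda+2p\sum_{j\ge0}\Big(\Lambda-\frac{jp\tau}s\Big)_+\le2(p+1)\Lambda+\frac{s\Lambda^2}\tau.$$
Here $p\Lambda=o(\ell)$ and $\bar ds\Lambda^2/\tau\sim(1-\epsilon)^2(d_y-4s)\ell/\bar d$. Thus every $V(\rho)$ is at most $N^{-4s/\bar d-\kappa}$, and (B.1) gives (ii). ∎

**Lemma B.3.** *Let $N^{-C}\le h<1$, and let $\sigma^2$ bound the variances of the estimated path forms in $\beta_0,\beta,G$. There is a random variable $\mathcal E\ge0$, with $E\mathcal E\le N^{o(1)}\sigma$, such that*
$$|\hat\Gamma-\Gamma^*|\le|\hat\alpha-\alpha|+C(\mathcal E+h^{2s}+\delta^4),\qquad\|z(\hat\xi)-w\|^2\le C(\mathcal E+h^{2s}+\delta^4).$$

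*Proof.* Take
$$\mathcal E=|\hat\beta_0-\beta_0|+(\log p)^M|\hat\beta-\beta|_2+(\log p)^{2M}\|\hat G-G\|_{\rm F}.$$
Since $G$ is positive semidefinite, the projection defining $\hat G$ does not increase the error. There are fewer than $2^M$ indices $I$, so (3.2) bounds $E\mathcal E$. Apart from the term in $\alpha$, the sample and population objectives differ by at most $\mathcal E$ on $\Xi$. Both claims now follow from Propositions 2.1(2) and 2.2, together with (A.3). ∎

For a bounded function $\phi$ on either marginal space, define $\mathcal T_\eta(\phi)=\int(Q_\eta\phi)^2(3\phi-2Q_\eta\phi)$. Expanding and telescoping, respectively, give
$$\begin{aligned}\int\phi^3-\mathcal T_\eta(\phi)&=\int(\phi-Q_\eta\phi)^2(\phi+2Q_\eta\phi),\\ |\mathcal T_\eta(\phi)-\mathcal T_\eta(\tilde\phi)|&\le C(\|\phi\|_\infty+\|\tilde\phi\|_\infty)^2\|\phi-\tilde\phi\|_2.\end{aligned}\tag{B.2}$$

**Lemma B.4.** *On a marginal space of dimension $d$, let $U_1,U_2,U_3$ be independent random linear functionals with $EU_i(\chi)=\int\chi\phi$ and $\operatorname{Var}U_i(\chi)\le\sigma^2\|\chi\|_2^2$. Then $\mathcal T_\eta(\phi)$ has an unbiased estimate with standard deviation at most $C\sigma\Omega$, where $\Omega=\|\phi\|_\infty^2+\sigma^2\eta^{-d}$.*

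*Proof.* Put $\hat\phi_i(x)=U_i(Q_\eta(x,\cdot))$, so that $E\hat\phi_i(x)^2\le C\Omega$. Use the unbiased estimate $U_3\big((3-2Q_\eta)(\hat\phi_1\hat\phi_2)\big)$.

Replacing $U_3$ by its mean changes it by at most $9\sigma^2E\|\hat\phi_1\hat\phi_2\|_2^2\le C\sigma^2\Omega^2$ in mean square. What remains is $U_2\big(Q_\eta[\hat\phi_1(3\phi-2Q_\eta\phi)]\big)$. The same bound applies on replacing $U_2$, and then $U_1$, by its mean. ∎

**Lemma B.5.** *Let $4s<d_x$ and $\nu_0=\min\{2/(4s+d_x),1/\bar d\}$. There is an estimate $\hat S$ such that, with probability at least $1-1/N$,*
$$\Big|\hat S-\int u^3dP_X-\int v^3dP_Y\Big|\le N^{-2s\nu_0-\kappa}.$$

*Proof.* Call a quantity *negligible* if it is $O(N^{-2s\nu_0-\kappa})$. It suffices to obtain negligible error with probability tending to one, using $O(M)$ batches. The median of $\lceil\ell^2\rceil$ independent repetitions then has the stated property, by Hoeffding's inequality.

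We have $1/(2s+d_x)<\nu_0<2/(2s+d_x)$. In this proof, take $h=N^{-\nu}$ with $\nu<\nu_0$ so close to $\nu_0$ that $\delta^2\le h^s\le\delta$ and $\delta^2h^s$ is negligible. Then $\sqrt{V_h}$ is negligible and $V_hh^{-d_y}\le2$.

Solve the program in (3.3) at this mesh. By Lemmas B.2(i) and B.3, the vector $z=z(\hat\xi)$ satisfies $\|z-w\|\le Ch^s$ with probability tending to one. Condition on such a $\hat\xi$. Proposition 2.1 shows that $\bar w=b-Kz$ satisfies
$$\|\bar w-w\|_\infty+\|Q_h\bar w-w\|_\infty\le Ch^s.$$
Estimate the factors $b$ and $K$ in $z$ and in $Q_h\bar w$ from new batches. By Lemma B.2(i) and (3.2), this gives unbiased estimates of both vectors, with covariance operators at most $N^{o(1)}V_h$.

*The term in $v$.* Let $U_1,U_2,U_3$ integrate against three independent estimates of $Q_h\bar w^y$. Lemma B.4, with $\eta=h$, estimates $\int(Q_h\bar w^y)^3$ with standard deviation $N^{o(1)}\sqrt{V_h}$. This integral is within $C\delta^2h^s$ of $\int v^3$.

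*The term in $u$.* Let $\hat z$ be one estimate of $z$. The covariance bound, $V_hh^{-d_y}\le2$ and $\|K\|_{\rm HS}\le C$ give
$$E\|\hat z^y\|_2^2\le N^{o(1)},\qquad E\|K(\hat z-z)\|^2\le N^{o(1)}V_h.$$
After multiplication by $\ell$, these bounds hold without expectations with probability tending to one. Condition on such a $\hat z$, and put $\tilde u=(b-K\hat z)^x$. Then $\|\tilde u\|_\infty\le C(1+\|\hat z^y\|_2)\le N^{o(1)}$.

On each of three new batches, define
$$U(\chi)=\int\chi\,dP_X-\frac1n\sum_jW(X_j,Y_j)\chi(X_j)\big(1+\hat z^y(Y_j)\big).$$
This has mean $\int\chi\tilde u$ and variance at most $N^{-1+o(1)}\|\chi\|_2^2$. Apply Lemma B.4 with $\eta=N^{-3/(8s+2d_x)}$. The standard deviation is at most $N^{o(1)}(N^{-1/2}+N^{-6s/(4s+d_x)})$, which is negligible.

Passing from $\tilde u$ to $\bar w^x$ and then to $u$ in (B.2) gives
$$\Big|\mathcal T_\eta(\tilde u)-\int u^3\Big|\le N^{o(1)}\sqrt{V_h}+C\delta^2h^s+C\delta\eta^{2s}.$$
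The first two terms are negligible by the choice of $h$. So is the last, because $\frac s{2s+d_x}+\frac{3s}{4s+d_x}>\frac{4s}{4s+d_x}$. ∎

## C Technical Lemmas for the Lower Bounds

Let $m=2k+1$ with $k\ge0$, and consider *layers* $1,\dots,m$. Cut $\mathcal X$ along its first coordinate into $\bar m$ equal slabs, where $\bar m\in[m,2m)$ is a power of two. An odd layer $i$ occupies the $i$th slab and has $d(i)=d_x$. An even layer occupies all of $\mathcal Y$ and has $d(i)=d_y$. Divide layer $i$ into dyadic *cells* of side $h_i\le1/\bar m$. Cells of different layers count as distinct.

Each cell $A$ receives a smooth function $\phi_A$, supported in $A$, with $|\phi_A|\le1$. Treat the cells in order of decreasing size. Split $A$ into $(2m)^{d(i)}$ equal subcubes, each carrying a rescaled copy of a fixed smooth bump of height one supported in its interior.

Consider combinations of these bumps, with coefficients in $[-1,1]$, that are centered and orthogonal to all functions already chosen on the same marginal space. This imposes at most $m$ linear constraints. At an extreme point of the resulting polytope, all but at most $m$ coefficients equal $\pm1$. Let $\phi_A$ be such a combination. Then $\|\phi_A\|_2^2$ is comparable to the mass of $A$.

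For signs $\sigma_A\in\{\pm1\}$, put $\zeta_i=\sum_{A\text{ in layer }i}\sigma_A\phi_A$. These functions are centered and orthogonal in $\mathbb H$, with
$$\|\zeta_i\|_\infty\le1,\qquad\|\zeta_i\|_{C^s}\le C(m/h_i)^s,\qquad\|\zeta_i\|_2^2\asymp\begin{cases}1/m,&i\text{ odd},\\1,&i\text{ even}.\end{cases}$$
Their $L_2$ norms do not depend on the signs. For a small constant $\epsilon_0$, an amplitude $0<a\le\epsilon_0$, and $\omega\in\{\pm1\}$, define
$$r=1+a(\zeta_1+\omega\zeta_m)+\epsilon_0\sum_{i=1}^{m-1}\zeta_i\zeta_{i+1}.\tag{C.1}$$
The odd layers are disjoint, so $|r-1|\le2\epsilon_0$. Thus $r$ is a probability density satisfying Assumption 1(ii). Put $t_i=\min(i-1,m-i)$.

**Lemma C.1.** *There are numbers $\Gamma_0$ and $\Gamma_1\ge a^2(\kappa/m)^{k+1}$, independent of $\omega$ and the signs, such that*
$$\Psi(R)=\Gamma_0+\omega\Gamma_1+O(a^3),$$
*uniformly in $m$. Moreover, $R\in\mathcal R$ whenever, for a sufficiently small constant $\kappa$,*
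$$\sum_{i=1}^m\big(am^{-t_i/2}+\sqrt m\,a^2\big)(m/h_i)^s\le\kappa.\tag{C.2}$$

*Proof.* Normalize $\int e^\psi dP_Y=1$, and put $u=e^\varphi-1$ and $v=e^\psi-1$. By (A.1), $e^\varphi,e^\psi\le2$ and
$$e^{-\varphi}=1+a(\zeta_1+\omega\zeta_m)+\int v(r-1)\,dP_Y,\qquad e^{-\psi}=\int e^\varphi dP_X+\int u(r-1)\,dP_X.$$
Hence $\|u\|_\infty\le4a+4\epsilon_0\|v\|_\infty$ and $\|v\|_\infty\le\operatorname{osc}(e^\psi)\le16\epsilon_0\|u\|_\infty$. For $\epsilon_0\le1/16$, both norms are at most $6a$. Proposition 2.1 therefore applies with $f=g=0$ and $\delta=Ca$, and gives $\Psi(R)=\Gamma^*+O(a^3)$.

Here $b=-a(\zeta_1+\omega\zeta_m)$. In the orthonormal system $e_i=\zeta_i/\|\zeta_i\|_2$, the operator $K$ is tridiagonal with zero diagonal, and it vanishes on the orthogonal complement. For small $\epsilon_0$, its off-diagonal entries are
$$\lambda_i=\epsilon_0\|\zeta_i\|_2\|\zeta_{i+1}\|_2\in\big[\kappa m^{-1/2},\tfrac14m^{-1/2}\big].$$
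By Cramer's rule, $\Gamma^*=\frac12\langle b,(1+K)^{-1}b\rangle=\Gamma_0+\omega\Gamma_1$, with
$$\Gamma_1=a^2\|\zeta_1\|_2\|\zeta_m\|_2\frac{\lambda_1\cdots\lambda_{m-1}}{\det(1+K)}.$$
Hadamard's inequality gives $0<\det(1+K)\le1$, which proves the bound on $\Gamma_1$.

The Neumann series gives $|\langle e_i,(1+K)^{-1}e_j\rangle|\le2m^{-|i-j|/2}$. The vector $b-Kw=w^*+K(w^*-w)$ is therefore a combination of the $\zeta_i$ with coefficients bounded by $C(am^{-t_i/2}+\sqrt m\,a^2)$. By (A.2), the $C^s$ norms of $e^{-\varphi}-1$ and $e^{-\psi}-1$ are at most $C$ times the sum in (C.2). Since $C^s$ is a Banach algebra, the logarithmic series gives Assumption 1(iii). ∎

Give the signs $\sigma_A$ independent uniform distributions. Let $\mathbb M_\omega$ be the resulting mixture law of the sample, and put $\mathrm{Hel}^2=\int(\sqrt{d\mathbb M_+}-\sqrt{d\mathbb M_-})^2$.

**Lemma C.2.** *We have*
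$$\mathrm{Hel}^2\le128\,a^4\sum_{(i_1,\dots,i_j)}N^{j+1}\prod_{l=1}^j\big(Ch_{i_l}^{d(i_l)}\big),$$
*where the sum is over all nearest-neighbor walks in $\{1,\dots,m\}$ from $i_1=1$ to $i_j=m$.*

*Proof.* Add two terminal layers, $0$ and $m+1$. Each has the single cell $\mathcal Y$, carrying the constant function $a/\epsilon_0$. Their signs are $1$ and $\omega$, respectively.

A draw from (C.1) can be generated as follows. For a cell $A$ of an odd layer and a cell $A'$ of an adjacent layer, select the *edge* $(A,A')$ with probability $\frac12P_X(A)P_Y(A')$. Then sample from the density
$$1+2\epsilon_0\sigma_A\sigma_{A'}\phi_A(x)\phi_{A'}(y)$$
relative to $P_X(\cdot\mid A)\otimes P_Y(\cdot\mid A')$. With the remaining probability, sample from $P_X\otimes P_Y$ conditioned on the unused slabs. The selection probabilities involve no signs.

Reveal the selected edges. For each edge not touching a terminal, also reveal $\sigma_A\sigma_{A'}$. This can only increase the Hellinger distance, and the law of the revealed information does not depend on $\omega$.

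Delete the terminals from the resulting multigraph. In each component, the signs are now known up to a uniform flip, independently across components. Only the draws on terminal edges remain informative.

Consider a component with $n_0$ edges to layer $0$ and $n_1$ edges to layer $m+1$. Let $U_\pm$ be the laws of the first group of draws given the flip. Let $U'_\pm$ be the laws of the second group given the product of the flip and $\omega$. Write $U_\pm=(1\pm\chi)\bar U$ and $U'_\pm=(1\pm\chi')\bar U'$, where bars denote the averages of the two laws. The joint law is then $(1+\omega\chi\chi')\,\bar U\otimes\bar U'$.

For $|x|\le1$,
$$x^2\le(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2.$$
A single terminal draw has density $1\pm2a\phi_A$. Subadditivity of the squared Hellinger distance gives $\int\chi^2d\bar U\le8n_0a^2$ and $\int\chi'^2d\bar U'\le8n_1a^2$. The component therefore contributes at most $128\,n_0n_1a^4$.

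Summed over components, $n_0n_1$ is at most the number of simple paths between the two terminals. A path through layers $i_1,\dots,i_j$ uses $j+1$ distinct draws, which can be chosen in at most $N^{j+1}$ ways. Each edge after the first must contain a cell determined by its predecessor. An edge contains a specified cell of layer $i$ with probability at most $Ch_i^{d(i)}$. Taking expectations over the edges proves the lemma. ∎
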